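# CONSTANT-STEP STEEPEST DESCENT NEED NOT CONVERGE IN DIRECTION, EVEN IN STRICTLY CONVEX $\ell_p$ NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $\ell_p$ steepest descent, $1<p<\infty$, started at zero, for linear classification with cross-entropy when the risk does not attain its infimum. The max-margin direction is unique, and suitably decaying steps are known to recover it. We show that with a constant step on nonseparable data, the direction can have *no limit at all*. Let $\alpha\in(0,1]$ be the step size times the smoothness constant $\beta$. For every $p>2$ and every $\alpha$, we construct a binary dataset of 13 examples on which the accumulation set of the normalized iterates has diameter of order $\alpha^{1/(p-2)}$. A matching upper bound holds on all multiclass datasets, and the worst-case relative margin gap has order $\alpha^{p/(p-2)}$. The construction uses pairs of conflicting labels to make the example weights follow any prescribed matrix-game replicator equation, up to a uniformly small error in the vector field. For $p\le2$, the max-margin direction is recovered on every dataset if and only if $\alpha\le2(p-1)$, and the limit can fail to exist once $\alpha$ exceeds an absolute constant times $p-1$. In particular, the step $1/\beta$ always recovers the max-margin direction exactly when $3/2\le p\le2$.

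## 1 INTRODUCTION

When the logistic risk has no minimizer, the iterates of a descent method diverge, and their direction describes the classifier being learned. On separable data, gradient descent converges in direction to the $\ell_2$ max-margin solution (Soudry et al., 2018). For the exponential loss, steepest descent with small constant steps likewise maximizes the margin in its own norm (Gunasekar et al., 2018). On nonseparable data, gradient descent still finds a max-margin direction for the part of the data that can be separated (Ji & Telgarsky, 2019).

Anonymous (2026) treat general norms and nonseparable multiclass data together. Their risk guarantee allows any constant step $\eta\le1/\beta$. Their directional guarantee needs two further hypotheses: a strictly convex norm, and steps that decay fast enough, such as $t^{-a}$ with $1/3<a\le1$. They show that the direction can oscillate without the first hypothesis, and that the margin can be suboptimal without the second. However, all of these counterexamples use specially designed norms that are not strictly convex.

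This leaves open whether strict convexity alone forces directional convergence. We answer this question for entrywise $\ell_p$ norms, where the steepest direction and the max-margin direction are both unique. Write $\alpha=\eta\beta\in(0,1]$. Our results are as follows.

- **Failure of directional convergence.** For every $p>2$ and every $\alpha$, there is a binary dataset of 13 examples on which the direction does not converge. The same holds for $1<p\le1+\alpha/C_0$, where $C_0$ is an absolute constant (Theorem 5.3).
- **Simulation of games.** In these ranges of $p$, the margins of $k$ separable examples can be made to follow the replicator equation of any $k\times k$ game, with arbitrarily small error in the vector field at all times (Theorem 5.1).
- **Sharp size of the failure.** For $p>2$, the worst-case diameter of the accumulation set is $\Theta(\alpha^{1/(p-2)})$, and the worst-case relative margin gap is $\Theta(\alpha^{p/(p-2)})$. The constants depend only on $p$ (Theorems 3.1 and 5.3).
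- **An exact threshold.** For $p\le2$, the iterates converge to the max-margin direction on every dataset if and only if $\alpha\le2(p-1)$ (Theorem 3.1 and Proposition 4.2).

The datasets in our counterexamples depend on $p$ and $\alpha$. On each of them, the risk decreases monotonically to its infimum.

## 2 SETUP

Fix $1<p<\infty$ and $q=p/(p-1)$. We write $\|\cdot\|$ for the entrywise $\ell_p$ norm and $|\cdot|$ for the Euclidean norm. For a bounded sequence, $\operatorname{osc}$ denotes the diameter of its accumulation set.

**Classification.** For examples $(x_i,y_i)\in\mathbb R^D\times[K]$ and a matrix $W$ with rows $w_c^\top$, let
$$\Delta_{ic}(W)=(w_c-w_{y_i})^\top x_i,\qquad R(W)=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{c\ne y_i}e^{\Delta_{ic}(W)}\Big).$$
Let $\beta$ be any smoothness constant of $R$ with respect to $\|\cdot\|$.

**Steepest descent.** With $\varphi(G)=\frac12\|G\|_q^2$, the iteration is
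$$W_{t+1}=W_t+\eta\nabla\varphi(G_t),\qquad G_t=-\nabla R(W_t),\qquad W_0=0. \tag{1}$$
Here $\nabla\varphi(G)=\|G\|_q^{2-q}\operatorname{sign}(G)|G|^{q-1}$, with the sign and power taken entrywise. We always assume that the *relative step* $\alpha=\eta\beta$ lies in $(0,1]$. Write $g_t=\|G_t\|_q$ and $\delta_t=R(W_t)-\inf R$.

**Maximum margin.** Following Anonymous (2026), call a pair $(i,c)$ *inactive* if some $U$ has $\Delta_{ic}(U)<0$ and all other gaps nonpositive. The remaining pairs are *active*. We assume throughout that an inactive pair exists. Let $\mathcal M$ be the subspace on which all active gaps vanish, and set
$$\Gamma(U)=\min_{(i,c)\text{ inactive}}\{-\Delta_{ic}(U)\},\qquad \gamma_\star=\max_{U\in\mathcal M,\ \|U\|\le1}\Gamma(U)>0.$$
By strict convexity the maximizer $U_\star$ is unique. Our $\mathcal M$ includes the stationary directions that Anonymous (2026) split off. This does not change $U_\star$, since the optimality conditions place it in their update space.

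Write $W_t=U_t+V_t$ with $U_t\in\mathcal M$ and $V_t\in\mathcal M^\perp$. Let $R_0$ be the risk with the inactive terms deleted. We use the following known result.

**Fact 2.1** (Anonymous, 2026, Theorems 3.1 and 4.3). *On $\mathcal M^\perp$, the function $R_0$ is coercive and is strongly convex on compact convex sets. Its minimum equals $\inf R$, which $R$ does not attain. For $\alpha\le1$, the sequence $\delta_t$ decreases, $\delta_t=O(1/t)$, and $V_t$ is bounded.*

It follows that $\|U_t\|\to\infty$ (Lemma A.1). Hence $W_t/\|W_t\|$ and $U_t/\|U_t\|$ have the same accumulation set, which we call $\Omega$.

**Binary instances.** Our examples use $w\in\mathbb R^D$, labels $\pm1$, and the loss $\log(1+e^{-y_iw^\top x_i})$. This is the case $K=2$, in which the rows of $W_t$ stay opposite, up to a rescaling that preserves $\alpha$. Every number at least
$$\beta_0=\frac1{4N}\sum_i\|x_i\|_q^2$$
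is a smoothness constant. A *binary instance with relative step $\alpha$* is a dataset with $\beta_0\le\alpha$, run with $\eta=1$ and $\beta=\alpha$. Multiplying the inputs by $\eta^{-1/2}$ gives the same directions for any other step $\eta$.

## 3 MARGIN GUARANTEES WITH CONSTANT STEPS

We first bound how far a constant step can keep the iterates from $U_\star$.

**Theorem 3.1** (Upper bounds). *The following hold on every multiclass dataset with an inactive pair, for $\alpha\in(0,1]$.*

*(i) If $p>2$, there is a constant $C_p$, depending only on $p$, such that every $U\in\Omega$ satisfies*
$$1-\frac{\Gamma(U)}{\gamma_\star}\le C_p\,\alpha^{p/(p-2)},\qquad \|U-U_\star\|\le C_p\,\alpha^{1/(p-2)}.$$

*(ii) If $p\le2$ and $\alpha\le2(p-1)$, then $\Omega=\{U_\star\}$. If moreover $\alpha<2(p-1)$, then $\gamma_\star-\Gamma(U_t)/\|U_t\|=O(1/\log t)$.*

*Proof sketch.* On nonseparable data the curvature of $R$ need not vanish along the trajectory, so each step can lose a fixed fraction of its first-order progress. The same curvature also reduces the gradient norm. We therefore track $\delta_t+L\eta g_t^2/2$ for a suitable $L$. The two effects offset each other up to a Bregman divergence of $\varphi$. This divergence is at most quadratic in the change of the gradient when $p\le2$, and has exponent $q<2$ when $p>2$. See Appendix A. □

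## 4 CONFLICTING PAIRS

All our counterexamples have the same form. Given vectors $a_1,\dots,a_k$ and $b_1,\dots,b_{k'}$, and a scale $\kappa>0$, take the $N=k+2k'$ examples
$$(\kappa a_i,+1),\qquad(\sqrt{2N}\,b_l,+1),\qquad(\sqrt{2N}\,b_l,-1). \tag{2}$$
Then $\beta_0=\sum_l\|b_l\|_q^2+O(\kappa^2)$. Let $\xi_{t,i}=\kappa a_i^\top w_t$ be the margins of the first $k$ examples. Define $\rho_t>0$, a probability vector $\pi_t$, and a vector $z_t$ by
$$\rho_t\pi_{t,i}=\frac{\kappa}{N(1+e^{\xi_{t,i}})},\qquad \rho_tz_{t,l}=-\sqrt{2/N}\,\tanh\big(\sqrt{N/2}\;b_l^\top w_t\big).$$
Thus $\pi_t$ holds the relative weights of these examples. The vector $z_t$, which starts at $0$, measures the bounded component on the scale of their gradient.

**Lemma 4.1** (Rescaled dynamics). *Let $\eta=1$. Then $G_t=\rho_t\bar G_t$, where $\bar G_t=\sum_i\pi_{t,i}a_i+\sum_lz_{t,l}b_l$. Fix $Z>0$. For all sufficiently small $\kappa$, whenever $|z_t|\le Z$,*
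$$z_{t+1,l}=z_{t,l}-b_l^\top\nabla\varphi(\bar G_t)+O(\kappa^2),\qquad \pi_{t+1}=\pi_t+O(\kappa^2),\qquad \frac{\rho_{t+1}}{\rho_t}=1+O(\kappa^2).$$
*The constants do not depend on $t$ or $\kappa$.*

So $z_t$ approximately runs Euclidean gradient descent on $\varphi(\bar G)$, while $\pi_t$ changes slowly. The stability of this inner iteration depends on the curvature of $\varphi$, which the condition $\alpha\le1$ does not control. The first consequence is that Theorem 3.1(ii) is sharp.

**Proposition 4.2** (Sharpness of the threshold). *If $2(p-1)<\alpha\le1$, there is a binary instance with relative step $\alpha$ and three examples in $\mathbb R^3$ for which $U_\star\notin\Omega$.*

*Proof sketch.* At $(1,1,0)$, the function $\varphi$ has its largest possible curvature, $1/(p-1)$, in the direction $(1,-1,0)$. A conflicting pair in this direction makes $z_t$ oscillate forever. Since $\nabla\varphi$ is nonlinear, the oscillation biases the average update. Both results are proved in Appendix B. □

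## 5 THE DIRECTION NEED NOT CONVERGE

### 5.1 Simulating a matrix game

A fast oscillation of $z_t$ averages out in $w_t/\|w_t\|$. To prevent convergence, we use it to steer the slow variable $\pi_t$.

Let $P$ be the orthogonal projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. If $P\dot\xi=PA\operatorname{softmax}(-\xi)$, then $\operatorname{softmax}(-\xi)$ solves the replicator equation with payoff matrix $-A$. We show that every four steps of steepest descent can perform one approximate Euler step of this equation, for any $A$.

**Theorem 5.1** (Simulation). *For every $A\in\mathbb R^{k\times k}$ and $\tau>0$ there is a constant $C_0$ with the following property. Let $\alpha\in(0,1]$, and suppose that $p>2$ or $1<p\le1+\alpha/C_0$. Then there is a binary instance of the form (2), with relative step $\alpha$ and $3k+4$ examples in dimension at most $6k+7$, whose inactive examples are the first $k$. Their margins satisfy*
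$$P(\xi_{4j+4}-\xi_{4j})=s_j\big(PA\operatorname{softmax}(-\xi_{4j})+e_j\big)\qquad(j\ge0), \tag{3}$$
*where $|e_j|\le\tau$, $0<s_j\le\tau$, and $S_j:=\sum_{l<j}s_l\to\infty$. Moreover,*
$$\operatorname{osc}\big(P\xi_{4j}/S_j\big)\le C_1\operatorname{diam}\Omega \tag{4}$$
*for a finite $C_1$. When $p>2$, one can take $C_1=C(p,A,\tau)\,\alpha^{-1/(p-2)}$.*

*Proof sketch.* We give $\bar G_t$ one dominant coordinate, so that $\varphi$ acts almost separably on the others. Two coordinates of $z_t$ form a *clock* of period four. The remaining $k$ form a *register* $r$. Because the curvature of $\varphi$ varies, the clock can switch on a different, nearly quadratic potential in each phase. With $A'=2I-A$, the ideal cycle is as follows.

| Phase | Potential | Register before the step | Gradient in $\pi$ |
|---|---|---|---|
| write | $\frac12\lvert\pi+r\rvert^2$ | $0$ | $\pi$ |
| read | $\frac12\lvert\pi+A'r\rvert^2$ | $-\pi$ | $(I-A')\pi$ |
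| reset | $\frac12\lvert r\rvert^2$ | $-\pi-A'^\top(I-A')\pi$ | $0$ |
| idle | $0$ | $0$ | $0$ |

Up to a positive factor and a common shift, the margins move by the last column, whose sum is $A\pi$. Each potential is convex, yet $A$ need not be symmetric or positive semidefinite. The reset stops errors in the register from accumulating. See Appendix C. □

### 5.2 The counterexample

We now choose a rock–paper–scissors game whose orbits approach the boundary of the simplex. Time averages of such orbits are known not to converge (May & Leonard, 1975; Gaunersdorfer & Hofbauer, 1995). We need a version that tolerates persistent errors, which is proved in Appendix D.

**Lemma 5.2** (Robust cycling). *There are absolute constants $\tau,d_1>0$ such that, for*
$$A=\begin{pmatrix}0&4&-2\\-1&0&4\\2&-2&0\end{pmatrix},$$
*every solution of (3) with $\xi_0=0$, $|e_j|\le\tau$, $s_j>0$ and $S_j\to\infty$ has $\operatorname{osc}(P\xi_{4j}/S_j)\ge d_1$.*

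**Theorem 5.3** (Directional nonconvergence). *There is an absolute constant $C_0$ with the following property. Let $\alpha\in(0,1]$, and suppose that $p>2$ or $1<p\le1+\alpha/C_0$. Then there is a binary instance with relative step $\alpha$ and 13 examples in dimension at most 25 on which $w_t/\|w_t\|$ does not converge. When $p>2$,*
$$\operatorname{diam}\Omega\ge c_p\,\alpha^{1/(p-2)},\qquad\max_{U\in\Omega}\Big(1-\frac{\Gamma(U)}{\gamma_\star}\Big)\ge c_p\,\alpha^{p/(p-2)},$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Apply Theorem 5.1 with the $A$ and $\tau$ of Lemma 5.2. By (4), $\operatorname{diam}\Omega\ge d_1/C_1$. Some point of $\Omega$ is at least half this far from $U_\star$. For $p>2$, inequality (7) in Appendix A converts this distance into the margin bound. □

Both exponents match Theorem 3.1(i). The failure also affects predictions. Two distinct points of $\Omega$ are strictly separated by a hyperplane through the origin. At a test input normal to this hyperplane, the predicted probability has both $0$ and $1$ as accumulation points.

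Taking $\alpha=1$ in Theorem 3.1(ii), Proposition 4.2 and Theorem 5.3 gives the following.

**Corollary 5.4.** *Let $1<p<\infty$. Steepest descent with $\eta=1/\beta$ converges in direction to $U_\star$ for every dataset with an inactive pair and every smoothness constant $\beta$ if and only if $3/2\le p\le2$.*

## 6 RELATED WORK

**Steepest descent and margins.** For separable data, margin guarantees are given by Gunasekar et al. (2018), Nacson et al. (2019) and Fan et al. (2025). The closest work to ours is Anonymous (2026). We use their decomposition and their comparison between path length and $\log(1/\delta_t)$. Their Appendix G introduces the idea that a conflicting pair can spoil the margin under constant steps. That example covers all small steps with one dataset, but its unit sphere contains a segment, and it does not address whether the direction converges.

**Directional convergence.** Earlier counterexamples build the oscillation into the loss (Ji et al., 2020), or into the norm or tie-breaking rule (Anonymous, 2026). Ours uses the logistic loss and an $\ell_p$ norm, with no ties. Rudin et al. (2004) showed that cycles of the example weights can give AdaBoost a suboptimal margin.

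**Stability of non-Euclidean descent.** Maddison et al. (2021) use a function of the gradient as a Lyapunov function, and the term $g_t^2$ in our potential follows that idea. On quadratics, steepest descent is conjugate to gradient descent on a squared dual norm. Zaika & Shumaylov (2026) use this to study stability beyond $\eta=2/\beta$, and Lemma 4.1 is an affine counterpart. Meng et al. (2024) find cycles of large-step gradient descent on nonseparable logistic regression. In their examples the iterates miss the minimizer, whereas in ours the risk converges to its infimum.

## 7 DISCUSSION

The bounded component converges, but its gradient can remain comparable to that of the separable examples. With a constant step, it can then impose non-gradient dynamics on the escaping component. Strict convexity therefore cannot replace a condition on the step sizes.

Two questions remain. Our datasets depend on $\alpha$, and we do not know whether one dataset can prevent directional convergence for all sufficiently small steps. For $2(p-1)<\alpha<C_0(p-1)$, we show that the max-margin direction can be missed, but we do not determine whether a limit always exists.

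## A MARGIN GUARANTEES

In Lemmas A.1 and A.2, implicit constants may depend on everything except $t$. The first lemma adapts Lemmas F.1 and F.4 of Anonymous (2026). We include the proof because those are stated for decaying steps.

**Lemma A.1.** *There is a constant $C$ with $\delta_t\le g_t/\gamma_\star+Cg_t^2$ for all $t$. Moreover,*
$$\gamma_\star\|U_t\|\ge\Gamma(U_t)\ge\log(1/\delta_t)-O(1).$$

*Proof.* Let $f_i\ge0$ be the loss of example $i$ minus its loss with the inactive terms deleted. Let $\delta_t^0=R_0(V_t)-\min R_0$. Then $\delta_t=\delta_t^0+\frac1N\sum_if_i$, so $f_i\le N\delta_t$.

The inactive pairs of example $i$ have total softmax probability $1-e^{-f_i}$. Hence
$$g_t\ge\langle G_t,U_\star\rangle\ge\frac{\gamma_\star}N\sum_i(1-e^{-f_i})\ge\gamma_\star(\delta_t-\delta_t^0)-O(\delta_t^2).$$
Differentiation gives $\nabla f_i=O(1-e^{-f_i})$, so $\nabla R_0(V_t)=O(g_t+\delta_t)$. Strong convexity then gives $\delta_t^0=O(g_t^2+\delta_t^2)$. Thus $\delta_t\le g_t/\gamma_\star+O(g_t^2+\delta_t^2)$. Since $\delta_t\to0$ and $g_t$ is positive and bounded, this implies $\delta_t=O(g_t)$, and the first claim follows.

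The active gaps are bounded, so every inactive pair has $e^{\Delta_{ic}(W_t)}=O(e^{f_i}-1)=O(\delta_t)$. The second claim follows because $V_t$ is bounded. □

Put $X_t=\nabla\varphi(G_t)$, so that $\|X_t\|=g_t$ and $\langle G_t,X_t\rangle=g_t^2$. Define
$$Y_t=G_{t+1}-G_t,\qquad E_t=-\langle Y_t,X_t\rangle,\qquad D_t=\varphi(G_t+Y_t)-\varphi(G_t)-\langle X_t,Y_t\rangle.$$
Cocoercivity of a convex $\beta$-smooth function (Nesterov, 2018, Theorem 2.1.5) states that
$$\|\nabla R(W)-\nabla R(W')\|_q^2\le\beta\langle\nabla R(W)-\nabla R(W'),W-W'\rangle.$$
Together with $E_t\le\|Y_t\|_qg_t$, it gives
$$\|Y_t\|_q^2\le\alpha E_t,\qquad\|Y_t\|_q\le g_t,\qquad0\le E_t\le g_t^2. \tag{5}$$

**Lemma A.2.** *Suppose that $L\ge0$ and $\nu\in[0,1)$ satisfy $L(E_t-D_t)\ge E_t-\nu g_t^2$ for all $t$. Then $\Gamma(U_t)\ge(1-\nu)\gamma_\star\|U_t\|-O(1)$.*

*Proof.* Let $\Phi_t=\delta_t+L\eta g_t^2/2$. Convexity gives
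$$\delta_t-\delta_{t+1}\ge\eta\langle G_{t+1},X_t\rangle=\eta(g_t^2-E_t).$$
Also $(g_t^2-g_{t+1}^2)/2=E_t-D_t$. Hence $\Phi_t-\Phi_{t+1}\ge(1-\nu)\eta g_t^2$.

By Lemma A.1, $\Phi_t\le g_t/\gamma_\star+C'g_t^2$ for some $C'>0$. This implies $\gamma_\star/g_t\le1/\Phi_t+C'\gamma_\star^2$. Multiplying the last bound by $(1-\nu)\eta g_t^2\le\Phi_t-\Phi_{t+1}$ gives
$$(1-\nu)\gamma_\star\eta g_t\le\log\frac{\Phi_t}{\Phi_{t+1}}+C'\gamma_\star^2(\Phi_t-\Phi_{t+1}).$$
Sum this inequality, and use $\|W_t\|\le\sum_{j<t}\eta g_j$ and $\Phi_t\ge\delta_t$. We obtain $(1-\nu)\gamma_\star\|W_t\|\le\log(1/\delta_t)+O(1)$. Lemma A.1 and the boundedness of $V_t$ finish the proof. □

*Proof of Theorem 3.1.* The hypothesis of Lemma A.2 is homogeneous in $(G_t,Y_t)$. We therefore normalize $g_t=1$ and drop the index.

**The case $p>2$.** The map $u\mapsto\operatorname{sign}(u)|u|^{q-1}$ is $(q-1)$-Hölder with constant at most $2$. Integrating in each coordinate gives
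$$\|G+Y\|_q^q\le1+v,\qquad v=q\langle X,Y\rangle+2\|Y\|_q^q,\qquad|v|\le4\|Y\|_q.$$
Since $1<2/q<2$ and $v\ge-1$, we have $(1+v)^{2/q}\le1+2v/q+v^2$. By (5),
$$D\le10\|Y\|_q^q\le10(\alpha E)^{q/2}.$$
Set $\nu=20^{2/(2-q)}\alpha^{q/(2-q)}$, and note that $q/(2-q)=p/(p-2)$. If $E\ge\nu$, then $2D\le E$. If $E<\nu$, then $2D\le\nu$. So Lemma A.2 applies with $L=2$ whenever $\nu<1$, and gives $\Gamma\ge(1-\nu)\gamma_\star$ on $\Omega$. For $\nu\ge1$ the same bound holds because $\Gamma\ge0$ on $\Omega$.

For $U\in\Omega$, concavity of $\Gamma$ gives $\|(U+U_\star)/2\|\ge\frac12(1+\Gamma(U)/\gamma_\star)$. Clarkson's (1936) inequality for unit vectors states that $\|(U+U_\star)/2\|^p+\|(U-U_\star)/2\|^p\le1$. Therefore
$$\|U-U_\star\|^p\le2^{p-1}p\,\big(1-\Gamma(U)/\gamma_\star\big). \tag{7}$$
This proves (i).

**The case $p\le2$.** For any $G\ne0$, differentiation and Hölder's inequality give
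$$\nabla^2\varphi(G)[Y,Y]\le(q-1)\|Y\|_q^2-(q-2)\frac{\langle\nabla\varphi(G),Y\rangle^2}{\|G\|_q^2}. \tag{8}$$
Hence $D\le\frac{q-1}2\|Y\|_q^2\le\frac{\alpha}{2(p-1)}E$. If $\alpha<2(p-1)$, apply Lemma A.2 with $\nu=0$ and $L=(1-\frac\alpha{2(p-1)})^{-1}$. The rate follows from $\gamma_\star\|U_t\|\ge\log t-O(1)$.

If $\alpha=2(p-1)$, then $q\ge3$. For $Y\ne0$, strict convexity of $\varphi$ shows that the last term of (8) vanishes at no more than one point of the segment from $G$ to $G+Y$. Thus $D<E$ whenever $E>0$ and (5) holds.

Fix $\nu\in(0,1)$. The pairs $(G,Y)$ with $\|G\|_q=1$, (5) and $E\ge\nu$ form a compact set, on which $E-D$ is bounded away from zero. So $L(E-D)\ge E$ there for large $L$. When $E<\nu$, we have $L(E-D)\ge0>E-\nu$. Lemma A.2 therefore applies for every $\nu\in(0,1)$.

In both cases $\Gamma=\gamma_\star$ on $\Omega$, so $\Omega=\{U_\star\}$. □

## B CONFLICTING PAIRS

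*Proof of Lemma 4.1.* The formula for $G_t$ follows from $(1+e^s)^{-1}-(1+e^{-s})^{-1}=-\tanh(s/2)$. By homogeneity, $w_{t+1}-w_t=\rho_t\nabla\varphi(\bar G_t)$.

Suppose that $|z_t|\le Z$. The step is then $O(\rho_t)$, and $\rho_t\le\kappa$. So each margin changes by $O(\kappa^2)$, and each $\rho_t\pi_{t,i}$ changes by a factor $1+O(\kappa^2)$. This proves the last two estimates.

For small $\kappa$, the definition of $z_t$ gives $b_l^\top w_t=O(\rho_t)$, and hence $b_l^\top w_{t+1}=O(\rho_t)$. Since $\tanh'(s)=1+O(s^2)$,
$$\rho_{t+1}z_{t+1,l}=\rho_tz_{t,l}-\big(1+O(\kappa^2)\big)\rho_t\,b_l^\top\nabla\varphi(\bar G_t).$$
Dividing by $\rho_{t+1}$ proves the first estimate. □

*Proof of Proposition 4.2.* Here $q>3$. For parameters $\zeta\ge0$ and $\alpha'>0$, and for $|v|<1$, define
$$\psi_\zeta(v)=2^{-2/q}\varphi(1+v,1-v,\zeta),\qquad f(v)=\alpha'\psi_\zeta'(v)-v.$$
The function $f$ is odd. Direct expansion gives $\psi_0''(0)=q-1$, and (8) gives $\psi_0''(v)<q-1$ for $v\neq0$.

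Start with $\zeta=0$ and $\alpha'=2(p-1)$, so that $f'(0)=1$. Choose $r_2\in(0,1)$ such that $f'>0$ on $[0,r_2]$. Then $f(r_2)<r_2$. Both properties persist when we increase $\alpha'$ slightly, keeping $\alpha'<\alpha$, and now $f'(0)>1$. All three properties persist for a small $\zeta>0$. Choose $r_1\in(0,r_2)$ with $f(r_1)>r_1$. Then $f$ maps $[r_1,r_2]$ into its interior.

Use (2) with
$$a_1=(1+r_1,1-r_1,\zeta),\qquad b_1=s(1,-1,0),\qquad s^2=2^{-2/q}\alpha'.$$
For small $\kappa$ we have $\beta_0=\alpha'+O(\kappa^2)\le\alpha$. Put $v_t=r_1+sz_t$. By Lemma 4.1,
$$\bar G_t=(1+v_t,1-v_t,\zeta),\qquad v_{t+1}=-f(v_t)+O(\kappa^2).$$
For small $\kappa$, induction gives $r_1\le|v_t|\le r_2$ for all $t$.

Every update is a positive multiple of $((1+v_t)^{q-1},(1-v_t)^{q-1},\zeta^{q-1})$. By strict convexity of $u\mapsto u^{q-1}$ on $(0,\infty)$, all updates lie in the closed halfspace
$$\{u:\ u_1+u_2\ge\vartheta\,\zeta^{1-q}u_3\},\qquad\vartheta=(1+r_1)^{q-1}+(1-r_1)^{q-1}>2.$$
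So $\Omega$ lies in it too. On $\mathcal M=\{u_1=u_2\}$, the margin is $\kappa(1,1,\zeta)^\top u$. Hence $U_\star$ is a positive multiple of $(1,1,\zeta^{q-1})$, which is outside the halfspace. □

## C SIMULATION

We use two activations, each applied entrywise.

- For $p>2$, the *power activation* is $\sigma(u)=\operatorname{sign}(u)|u|^{q-1}$, with antiderivative $|u|^q/q$.
- For $p$ near $1$, the *exponential activation* is $\sigma(u)=e^u$, with antiderivative $e^u$. It does not depend on $p$.

A *term* is the antiderivative composed with an affine function. In both cases, a positive multiple of a term is again a term.

### C.1 The clock

**Lemma C.1.** *For either activation, there are sums of terms $\psi_1(\theta_1)$ and $\psi_2(\theta_1,\theta_2)$, with at most six terms in total, such that*
$$T(\theta)=(\theta_1-\partial_1\psi_1,\ \theta_2-\partial_2\psi_2)$$
*has a periodic orbit $\theta^0,\dots,\theta^3$ formed by the vertices of a convex quadrilateral. For every $\nu_0>0$ there is $\nu_1>0$ with the following property. If $\theta(0)=\theta^0$ and $|\theta(t+1)-T(\theta(t))|\le\nu_1$ for $t<t_1$, then $|\theta(t)-\theta^{t\bmod4}|\le\nu_0$ for $t\le t_1$.*

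*Proof.* We first find a sum of terms $\chi$ such that $f(s)=s-\chi'(s)$ has a two-cycle $s_-<s_+$ with $|f'(s_-)f'(s_+)|<1$.

For the power activation, take $\chi(s)=2|s|^q/q$. Then $f(\pm1)=\mp1$ and $f'(\pm1)=3-2q\in(-1,1)$.

For the exponential activation, take $\chi(s)=e^s+d^2\cosh(s/d)+3de^{-s/d}$, which has three terms. As $d\to\infty$, $f$ converges locally in $C^1$ to $3-e^s$. The second iterate of this limit is $3-\exp(3-e^s)$. It maps $[2,3]$ into its interior with derivative in $(0,1/2)$. Since $3-e^s<0$ on $[2,3]$, this gives a two-cycle of the required kind, which persists for large $d$. Fix such a $d$.

Set $\psi_1=\chi(\theta_1)$. In the two cases, respectively, set
$$\psi_2=\frac{|\theta_2+\Lambda(1-\theta_1)|^q+|\theta_2-\Lambda(1-\theta_1)|^q}{q},\qquad\psi_2=e^{\Lambda(\theta_1-s_+)}\chi(\theta_2).$$
On the line $\theta_1=s_+$ we have $\psi_2=\chi(\theta_2)$. On the line $\theta_1=s_-$, the function $\partial_2\psi_2$ tends to zero locally in $C^1$ as $\Lambda\to\infty$. In the power case this uses $q<2$.

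Hence the restriction of $T^4$ to the line $\theta_1=s_+$ converges in $C^1$ to $f\circ f$ near $s_+$. For large $\Lambda$ it has an attracting fixed point near $s_+$. The resulting orbit is close to
$$(s_+,s_+),\quad(s_-,s_-),\quad(s_+,s_-),\quad(s_-,s_+),$$
which are the corners of a square. The map $T$ is $C^1$ near this orbit. The Jacobian of $T^4$ is triangular, with both diagonal entries of modulus less than one. So $T^4$ is a contraction near $\theta^0$ in a suitable norm, which gives the last claim. □

### C.2 The register

**Proposition C.2.** *Fix either activation, $A\in\mathbb R^{k\times k}$ and $\tau>0$. There are $n\le6k+6$, matrices $F\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{n\times(k+2)}$, and numbers $\lambda,\nu,Z>0$ with the following property. Let $\pi_t$ be probability vectors, let $z_0=0$, and put $u_t=F\pi_t+Bz_t$. If*
$$|\pi_{t+1}-\pi_t|\le\nu,\qquad|z_{t+1}-z_t+B^\top\sigma(u_t)|\le\nu \tag{9}$$
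*for $t<t_1$, then $|z_t|\le Z$ for $t\le t_1$. If (9) holds for all $t$, then for every $j$,*
$$\Big|P\Big(\lambda^{-1}\sum_{t=4j}^{4j+3}F^\top\sigma(u_t)-A\pi_{4j}\Big)\Big|\le\tau. \tag{10}$$

*Proof.* **1. The ideal cycle.** Let $A'=2I-A$. For $r,\pi\in\mathbb R^k$, define
$$v^0=\pi+r,\qquad v^1=\pi+A'r,\qquad v^2=r,\qquad v^3=0.$$
Starting from $r=0$, take unit gradient steps in $r$ on $\frac12|v^j|^2$ for $j=0,1,2,3$. The register takes the values
$$r^0=0,\qquad r^1=-\pi,\qquad r^2=-\pi-A'^\top(I-A')\pi,\qquad r^3=0,$$
and ends at $0$. The four gradients in $\pi$ sum to $\pi+(I-A')\pi=A\pi$. Let $Z_0$ bound all $|r^j(\pi)|$ over probability vectors $\pi$.

**2. Gates.** Choose affine functions $\ell_j$ on $\mathbb R^2$ that vanish at $\theta^j$ and are negative at the other three clock points. In the two cases, respectively, define
$$Q_d(v,\ell)=\frac{|d+d^2\ell+v|^q+|d+d^2\ell-v|^q}{2q(q-1)d^{q-2}},\qquad Q_d(v,\ell)=d^2e^{d\ell}\cosh(v/d).$$
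Each has two terms. Fix $\ell\le0$ and let $v$ range over a bounded set. In the first case, for large $d$, the mean value theorem gives $\partial_vQ_d=v\,|1+d\ell+v'/d|^{q-2}$ for some $|v'|\le|v|$. In the second, $\partial_vQ_d=de^{d\ell}\sinh(v/d)$. So as $d\to\infty$, $\partial_vQ_d$ converges uniformly to $v$ if $\ell=0$, and to $0$ if $\ell<0$. Set
$$\psi_3(\theta,r,\pi)=\sum_{j=0}^2\sum_{i=1}^kQ_d\big(v_i^j,\ell_j(\theta)\big).$$
Let $\tau'>0$ be small in terms of $A$ and $\tau$. Choose $d$ large, and then $\nu_0$ small by uniform continuity, so that for $j=0,\dots,3$,
$$\big|\nabla_{(r,\pi)}\psi_3-\nabla_{(r,\pi)}\tfrac12|v^j|^2\big|\le\tau' \tag{11}$$
on the compact set $\mathcal K_j$ where $|\theta-\theta^j|\le\nu_0$, $|r|\le Z_0+1$, and $\pi$ is a probability vector. Let $\nu_1$ be given by Lemma C.1.

**3. Assembly.** For $m\in(0,1)$, define
$$z=\big(\theta_1-\theta_1^0,\ m(\theta_2-\theta_2^0),\ m^2r\big),\qquad\Psi(z,\pi)=\psi_1+m^2\psi_2+m^4\psi_3.$$
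This is a sum of $n\le6k+6$ terms. Write their arguments as $u=F'\pi+Bz+b$, and put $F=F'+b\mathbf 1^\top$. For probability vectors $\pi$, we have $u=F\pi+Bz$ and
$$B^\top\sigma(u)=\nabla_z\Psi,\qquad PF^\top\sigma(u)=m^4P\nabla_\pi\psi_3. \tag{12}$$
Set $\lambda=m^4$. In the coordinates $(\theta,r)$, the step $z\mapsto z-\nabla_z\Psi$ reads
$$\theta\mapsto T(\theta)-\big(m^2\partial_1\psi_2+m^4\partial_1\psi_3,\ m^2\partial_2\psi_3\big),\qquad r\mapsto r-\nabla_r\psi_3.$$
Choose $m$ so that the perturbation of $T$ is at most $\nu_1/2$ on every $\mathcal K_j$. Then take $\nu=m^2\min\{\nu_1/2,\tau'\}$. An error of size $\nu$ in $z$ changes $\theta$ by at most $\nu_1/2$ and $r$ by at most $\tau'$.

**4. Induction.** The initial state lies in $\mathcal K_0$. Suppose that, for every $s\le t$, the state lies in $\mathcal K_{s\bmod4}$ and (9) holds. Lemma C.1 keeps the clock within $\nu_0$ of its orbit at time $t+1$.

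By (11), each register update so far differs from the ideal affine update by at most $2\tau'$. Also, $\pi$ moves by at most $\tau'$ per step. The ideal update in phase 2 sends every $r$ to $0$, so only the errors of the last four steps matter. Therefore
$$r_s=r^{s\bmod4}\big(\pi_{4\lfloor s/4\rfloor}\big)+O(\tau')\qquad(s\le t+1),$$
with a constant that depends only on $A$. For small $\tau'$ this gives $|r_{t+1}|\le Z_0+1$ and closes the induction. Compactness of the sets $\mathcal K_j$ provides $Z$.

By the same estimate and (11), the values of $\nabla_\pi\psi_3$ over block $j$ sum to $A\pi_{4j}+O(\tau')$. With (12), this proves (10). □

### C.3 The dataset

*Proof of Theorem 5.1.* Apply Proposition C.2 with tolerance $\tau/2$. Use the power activation if $p>2$ and the exponential activation otherwise. Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ depend only on the activation and on the objects from that proposition. In the exponential case, they therefore do not depend on $p$.

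**1. Inputs.** In the power case, put $(\mu_0,\mu_1)=(0,\varepsilon^{1/q})$. In the exponential case, assume $q\ge1/\varepsilon$ and put $(\mu_0,\mu_1)=(\varepsilon^{1/q},\varepsilon^{1/q}/q)$. For $u=F\pi+Bz$ with $|z|\le Z$,
$$\nabla\varphi(1,\mu_0\mathbf 1+\mu_1u)=\omega(u)\,\big(1,\varepsilon^{1/p}\tilde\sigma(u)\big),\qquad\omega=1+O(\varepsilon),\qquad\tilde\sigma=\sigma+O(\varepsilon). \tag{13}$$
Here $\omega=(1+\|\mu_0\mathbf 1+\mu_1u\|_q^q)^{2/q-1}$. The function $\tilde\sigma$ is $\sigma$ in the power case and $(1+u/q)^{q-1}$ in the exponential case.

Let $F_i$ and $B_l$ denote columns. Use the dataset (2) with
$$a_i=(1,\ \mu_0\mathbf 1+\mu_1F_i),\qquad b_l=(\mu_1\varepsilon^{-1/p})^{1/2}\,(0,B_l).$$
It has $3k+4$ examples in dimension $n+1$. The first basis vector has positive margin on each $a_i$ and is orthogonal to each $b_l$. So exactly the first $k$ examples are inactive.

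**2. Relative step.** We have $\beta_0\le\mu_1\varepsilon^{-1/p}\sum_l\|B_l\|_1^2+O(\kappa^2)$.

In the power case, $\mu_1\varepsilon^{-1/p}=\varepsilon^{(p-2)/p}$. We take $\varepsilon=\varepsilon_0\alpha^{p/(p-2)}$ for a small $\varepsilon_0=\varepsilon_0(p,A,\tau)$.

In the exponential case, $\mu_1\varepsilon^{-1/p}\le1/(\varepsilon q)$. We fix a small $\varepsilon=\varepsilon(A,\tau)$ and then take $C_0\ge1/\varepsilon$ large, noting that $q>C_0/\alpha$.

Either choice makes the first summand at most $\alpha/2$, so $\beta_0\le\alpha$ for small $\kappa$. The scale $\kappa$ is chosen last.

**3. Fast variables.** Divide the vector $z_t$ of Lemma 4.1 by $(\mu_1\varepsilon^{1/p})^{1/2}$, and from now on call the result $z_t$. Then $\bar G_t=(1,\mu_0\mathbf 1+\mu_1u_t)$ with $u_t=F\pi_t+Bz_t$. Take $\kappa$ so small that the errors in Lemma 4.1, after this rescaling, are at most $\varepsilon$. By (13), whenever $|z_t|\le Z$,
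$$z_{t+1}=z_t-B^\top\sigma(u_t)+O(\varepsilon),\qquad\pi_{t+1}=\pi_t+O(\varepsilon),\qquad\rho_{t+1}/\rho_t=1+O(\varepsilon).$$
For small $\varepsilon$ these estimates imply (9). By Proposition C.2 and induction, $|z_t|\le Z$ and (9) hold for all $t$. Hence (10) holds with tolerance $\tau/2$.

**4. Slow variables.** Let $h_t=\rho_t\omega(u_t)$ and $H_t=\sum_{s<t}h_s$. By (13), for $t\ge1$,
$$w_t=H_t\,(1,\varepsilon^{1/p}\bar v_t),\qquad\bar v_t=\frac1{H_t}\sum_{s<t}h_s\tilde\sigma(u_s)=O(1). \tag{14}$$
If $H_t$ were bounded, then $w_t$ would be bounded and $h_t$ would be bounded away from zero, a contradiction. So $H_t\to\infty$.

Both $\mu_0\varepsilon^{1/p}$ and $\mu_1\varepsilon^{1/p}$ are at most $\varepsilon$. With $M_t=\kappa H_t$, equation (14) therefore gives
$$\xi_{t,i}=M_t(1+O(\varepsilon)),\qquad P\xi_t=\kappa\mu_1\varepsilon^{1/p}H_t\,PF^\top\bar v_t. \tag{15}$$
The weight $\pi_{t,i}$ is proportional to $e^{-\xi_{t,i}}/(1+e^{-\xi_{t,i}})$, and
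$$\big|\log(1+e^{-\xi_{t,i}})-\log(1+e^{-M_t})\big|=O(\varepsilon M_te^{-M_t/2})=O(\varepsilon).$$
Hence $\pi_t=\operatorname{softmax}(-\xi_t)+O(\varepsilon)$, uniformly in $t$.

Define $s_j=\lambda\kappa\mu_1\varepsilon^{1/p}(H_{4j+4}-H_{4j})/4$. Then $S_j\to\infty$, and $s_j\le\tau$ for small $\kappa$. The four values of $h_t$ in a block agree up to factors $1+O(\varepsilon)$. By (14) and (15),
$$P(\xi_{4j+4}-\xi_{4j})=s_j\Big(\lambda^{-1}\sum_{t=4j}^{4j+3}PF^\top\sigma(u_t)+O(\varepsilon)\Big).$$
For small $\varepsilon$, equation (10) now gives (3).

**5. Directions.** By (15), $P\xi_{4j}/S_j=(4/\lambda)PF^\top\bar v_{4j}$. By (14), the first coordinate of $w_t/\|w_t\|$ is at least $1/2$ for small $\varepsilon$. On unit vectors with this property, division by the first coordinate is $6$-Lipschitz. So, measured in $\ell_p$,
$$\varepsilon^{1/p}\operatorname{osc}(\bar v_t)\le6\operatorname{diam}\Omega.$$
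This proves (4) with $C_1=O(\varepsilon^{-1/p})$. In the power case, $\varepsilon^{-1/p}=\varepsilon_0^{-1/p}\alpha^{-1/(p-2)}$, as claimed. □

## D ROBUST CYCLING

*Proof of Lemma 5.2.* Indices are taken modulo $3$. Let $\pi=\operatorname{softmax}(-\xi)$, and let $\tilde\pi$ be the probability vector proportional to $(\pi_1,2\pi_2,2\pi_3)$. Then
$$(A\pi)_i=\varsigma\,(2\tilde\pi_{i+1}-\tilde\pi_{i-1}),\qquad\varsigma=\pi_1+2\pi_2+2\pi_3\ge1.$$

**1. The margins separate linearly.** The function $\mathcal V(\xi)=-\frac13\sum_i\log\tilde\pi_i$ is convex. Its gradient $\frac13\mathbf 1-\tilde\pi$ is orthogonal to $\mathbf 1$ and has length at most one. Moreover,
$$\langle\nabla\mathcal V,A\pi\rangle=\varsigma\Big(\frac13-\sum_i\tilde\pi_i\tilde\pi_{i+1}\Big)=\frac\varsigma2|\nabla\mathcal V|^2.$$
At $\xi=0$ the vector $\tilde\pi$ is not uniform, so $\mathcal V(0)>\log3$. By continuity at the uniform vector, there is $d_0>0$ such that $\mathcal V(\xi)\ge\mathcal V(0)$ implies $|\nabla\mathcal V(\xi)|\ge d_0$.

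Take $\tau=\min\{1/8,d_0/4\}$. Convexity and induction give
$$\mathcal V(\xi_{4j+4})-\mathcal V(\xi_{4j})\ge s_j\Big(\tfrac12|\nabla\mathcal V(\xi_{4j})|^2-\tau|\nabla\mathcal V(\xi_{4j})|\Big)\ge\frac{s_jd_0^2}4.$$
Hence $|P\xi_{4j}|/S_j\ge d_0^2/4$ for $j\ge1$. By (3), the sequence $P\xi_{4j}/S_j$ is also bounded.

**2. No weight tends to zero.** Suppose that $\tilde\pi_i\to0$ along the sequence. Eventually,
$$(A\pi)_{i+1}-(A\pi)_{i+2}=\varsigma\,(\tilde\pi_{i+1}+2\tilde\pi_{i+2}-3\tilde\pi_i)\ge\tfrac12.$$
The difference between coordinates $i+1$ and $i+2$ of $\xi$ then grows by at least $s_j(\frac12-2\tau)\ge s_j/4$ in block $j$. So $\tilde\pi_{i+1}\to0$. Repeating the argument makes all three weights tend to zero, which is impossible.

**3. Three accumulation points.** By step 2, for each $i$ there is a subsequence on which coordinate $i$ of $\xi_{4j}$ stays within a bounded distance of the smallest coordinate. So $P\xi_{4j}/S_j$ has an accumulation point $\zeta^i$ whose $i$-th coordinate is minimal.

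Let $\Delta=\operatorname{osc}(P\xi_{4j}/S_j)$. For every $i$,
$$\zeta_1^1\le\zeta_i^1\le\zeta_i^i+\Delta\le\zeta_1^i+\Delta\le\zeta_1^1+2\Delta.$$
The coordinates of $\zeta^1$ sum to zero, so $|\zeta^1|\le4\Delta$. Step 1 now gives $\Delta\ge d_1:=d_0^2/16$. □
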